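\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\x}{\mathbf{x}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\Large\textbf{On the Number of Consecutive Points Needed\\ to Plan a Short Dubins Path}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far ahead a Dubins vehicle must see to follow an arbitrary ordered sequence of planar waypoints efficiently. No separation between the points is assumed. The heading at each waypoint is fixed when only the next $m$ waypoints are known. The vehicle has turning radius $1-\mu$, and is compared with the shortest path of turning radius $1$ through the whole sequence. We prove that there is a critical margin $\mu_m>0$. Above it a bounded competitive ratio is achievable, and below it none is, even with randomization. For planning on three consecutive points ($m=1$) the critical margin is exactly $3-2\sqrt2\approx17.2\%$. For every $m$ it equals $(3-2\sqrt2)\rho^{1-m}$ up to a factor of $1.21$, where $\rho\approx12.11$ is an explicit constant. We then show that, for $0<\mu\le\varepsilon\le1/100$, a look-ahead of $\Theta(1/(\varepsilon\sqrt\mu))$ points is necessary and sufficient for ratio $1+\varepsilon$. Finally, we show that re-optimizing any fixed number of consecutive headings at a time can stall arbitrarily far from the optimum, even on collinear points.
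\end{abstract}

\section{Introduction}
The Dubins vehicle~\cite{dubins} is the standard planning model for a fixed-wing aircraft. It moves forward in the plane at unit speed, and its position $(x,y)$ and heading $\theta$ obey
\[
\dot x=\cos\theta,\quad \dot y=\sin\theta,\quad |\dot\theta|\le 1/R_{\min}.
\]
A shortest path between two configurations is known in closed form. Routing the vehicle through an ordered list of waypoints therefore amounts to choosing one heading per waypoint.

In practice the headings are often computed from a few consecutive points, typically three. In this paper, we ask what such a computation can guarantee about the whole path. If the points are several turning radii apart, a wrong heading lengthens a leg by only a constant factor. If they are close together, a tiny heading error can force a full loop several waypoints later. We treat arbitrary sequences, and we allow the planner any rule for using the points that it sees.

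\emph{Related work:}
Ma and Casta\~n\'on~\cite{ma} build a receding horizon planner on three consecutive points. Longer horizons are proposed in~\cite{isaiah,cohen} and are evaluated by simulation. Sadeghi and Smith~\cite{sadeghi} give a fast method for the three-point problem with fixed end headings, and observe that applying it repeatedly produces good tours. Their observation motivates our question. Chen and Shima~\cite{chen} solve the three-point problem with no condition on the distances.

Worst-case guarantees for long sequences are known when the sequence is given in advance. For spacing at least $4R_{\min}$, Goaoc \emph{et al.}~\cite{goaoc} reduce the problem to a family of convex programs. For spacing at least $2R_{\min}$, Rathinam and Khargonekar~\cite{rathinam} join three-point solutions to obtain ratio $1+\pi/3+\varepsilon$. For arbitrary points, Lee \emph{et al.}~\cite{lee} give a constant-factor approximation, whose ratio Kim and Cheong~\cite{kim} bound by $4.21$. We know of no earlier guarantee for bounded look-ahead on arbitrary points.

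Giving an online algorithm slightly more capability than its benchmark is the method of resource augmentation~\cite{kp}. The division of bounded-curvature paths between nearby points into short and looping ones is classical; see~\cite{ayala}. Our linearized model is interpolation with a bounded second derivative. Its two-point formula~\eqref{eq:N} is known~\cite{glaeser,legruyer}, and the zigzag in Lemma~\ref{lem:cell} is the Euler spline data that is extremal in Favard's problem~\cite{deboor}.

\emph{Contributions:}
We compare a planner of turning radius $1-\mu$ with the optimum of turning radius $1$. Our first result is a threshold on the margin $\mu$ for any bounded ratio to be possible. We find it exactly for three points, and to within $21\%$ for every longer horizon (Table~\ref{tab}). The threshold is always positive, so a margin cannot be avoided. However, each additional point divides it by about twelve. Our second result is a planner with ratio $1+\varepsilon$ and look-ahead $O(1/(\varepsilon\sqrt\mu))$, with a matching lower bound when $\mu\le\varepsilon\le1/100$. Thus a bounded ratio takes a horizon logarithmic in $1/\mu$, while near-optimality takes a polynomial one. These results concern the information available to the planner, and not its running time. Lastly, we show that local re-optimization of headings has no such guarantee.

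Section~\ref{sec:prelim} collects the geometry of short legs, and Section~\ref{sec:problem} states the problem and the main theorems. Section~\ref{sec:margin} establishes the critical margin. Section~\ref{sec:near} gives the near-optimal planner and its lower bound. Section~\ref{sec:local} treats local re-optimization.

\section{Preliminaries}\label{sec:prelim}
A \emph{$\kappa$-path} is a unit-speed planar curve whose heading is $\kappa$-Lipschitz. By the Arzel\`a--Ascoli theorem, all shortest paths used below exist, and the length of a shortest $\kappa$-path is lower semicontinuous in its end configurations.

An \emph{edge} is the directed segment between consecutive waypoints, and a \emph{$\kappa$-leg} is a $\kappa$-path joining its ends. The leg is \emph{direct} if its length is at most $\pi/\kappa$. Otherwise it is a \emph{loop}. The next two lemmas are proved in the Appendix.

\begin{lemma}[Lengths of legs]\label{lem:len}
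Consider two configurations at distance $d\ge0$ whose headings differ by $\phi\in[0,\pi]$.
\begin{enumerate}
\item They are joined by a $1$-path of length at most $d+\min\{7\pi/3,\,2\pi+2\phi\}$. If $d=0$ and $\phi=\pi$, the shortest such path has length $7\pi/3$.
\item If $\kappa d\le1$, a direct $\kappa$-leg has length at most $\pi d/3$, and a loop has length at least $2\pi/\kappa-\pi d/3$.
\end{enumerate}
\end{lemma}

Measure the initial and final headings of a leg from the direction of its edge, in $(-\pi,\pi]$, and write them as $\sigma-\tau$ and $\sigma+\tau$. Define the norm
\begin{equation}\label{eq:N}
N(\sigma,\tau)=2|\sigma|+2\sqrt{\sigma^2+\tau^2}.
\end{equation}
For $H>0$ we have
\begin{equation}\label{eq:quad}
N(\sigma,\tau)\le H\iff 4H|\sigma|+4\tau^2\le H^2 .
\end{equation}
Let $\widetilde N(\sigma,\tau)=N(\sin\sigma\cos\tau,\sin\tau)$ and
\[
K(D)=\{(\sigma,\tau)\in[-\tfrac\pi3,\tfrac\pi3]^2:\widetilde N(\sigma,\tau)\le D\}.
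\]

\begin{lemma}[Headings of direct legs]\label{lem:lens}
Let an edge have length $d$, with $0<D=\kappa d\le1$. A direct $\kappa$-leg with headings $(\sigma,\tau)$ exists if and only if $(\sigma,\tau)\in K(D)$. Moreover,
\begin{enumerate}
\item on $K(D)$ we have $|\sigma|+|\tau|\le\arcsin(D/2)$, with equality only if $\sigma=0$;
\item $\{N\le D\}\subseteq K(D)\subseteq\{N\le D(1+D^2)\}$; and
\item $K(D)$ is an intersection of closed discs of radius $4D$.
\end{enumerate}
\end{lemma}

Part (ii) lets us linearize. A \emph{linear instance} is a list of lengths $h_i>0$ and directions $\varphi_i\in\mathbb R$, for $i=1,\dots,n$. A real sequence $\theta_0,\dots,\theta_n$ is \emph{$\kappa$-feasible} if
\[
N\Big(\frac{\theta_{i-1}+\theta_i}{2}-\varphi_i,\ \frac{\theta_i-\theta_{i-1}}{2}\Big)\le\kappa h_i\quad\text{for all }i.
\]
The $\kappa$-feasible sequences form a compact convex set. Since $N\ge2|\sigma|+2|\tau|$, both $\theta_{i-1}$ and $\theta_i$ are within $\kappa h_i/2$ of $\varphi_i$. A very short edge therefore prescribes the heading almost exactly, and we call it a \emph{pin}.

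The \emph{realization at scale $\zeta$} of a linear instance is the polygonal line whose edges have lengths $\zeta h_i$ and directions $\zeta\varphi_i$. Lemma~\ref{lem:lens} gives the following.

\begin{corollary}[Realization]\label{cor:real}
Fix a linear instance and $1\le\lambda<\lambda'$, and let $\zeta$ be small enough. If $\theta$ is $1$-feasible, the headings $\zeta\theta$ are joined by direct $1$-legs. Conversely, headings joined by direct $\lambda$-legs equal $\zeta\theta$ modulo $2\pi$ for some $\lambda'$-feasible $\theta$.
\end{corollary}

\section{Problem Formulation}\label{sec:problem}
\subsection{Dubins Paths with Look-Ahead}
Let $P=(\x_0,\dots,\x_n)$ be points in the plane, with consecutive points distinct. Let $L^*(P)$ be the length of a shortest $1$-path that visits them in order, with all headings free. Throughout, $\mu\in[0,1)$ is the \emph{margin}, and
\[
\lambda=1/(1-\mu)
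\]
is the curvature bound of the planner.

\begin{problem}[Planning with look-ahead $m\ge1$]
For $i=0,1,\dots,n$ in turn, fix the heading $\theta_i$ at $\x_i$, knowing only $\x_0,\dots,\x_{\min(i+m,n)}$. Consecutive configurations are joined by shortest $\lambda$-legs. Minimize the total length $L(P)$.
\end{problem}

The vehicle needs $\theta_i$ when it leaves $\x_{i-1}$. At that moment it plans on the $m+2$ points $\x_{i-1},\dots,\x_{i+m}$, so $m=1$ is planning on three consecutive points.

A planner has \emph{ratio} $C$ if there is a constant $C_0$ with $L(P)\le C\,L^*(P)+C_0$ for all $P$. For a randomized planner, $L(P)$ is the expected length. All of our planners are deterministic and have $C_0=0$. All of our lower bounds allow randomization and any $C_0$.

\subsection{Main Results}
Define
\begin{equation}\label{eq:rho}
\rho=\min_{0<\alpha<1-1/\sqrt2}\ \frac{(1-\alpha)(1-2\alpha^2)}{\alpha(1-4\alpha+2\alpha^2)} .
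\end{equation}
Numerically, $\rho\approx12.114$, attained at $\alpha_*\approx0.159$.

\begin{theorem}[Critical margin]\label{thm:margin}
There are numbers $\mu_m$, with $\mu_1=3-2\sqrt2$ and
\begin{equation}\label{eq:mum}
(3-2\sqrt2)\,\rho^{1-m}\le\mu_m\le\frac{\sqrt2-1}{2}\,\rho^{1-m},
\end{equation}
such that the following holds for every $m\ge1$.
\begin{enumerate}
\item If $\mu_m<\mu<1$, some planner with look-ahead $m$ has ratio $2+8/\delta$, where $\delta=\min\{\sqrt{\mu-\mu_m},\,1-\mu\}$.
\item If $0\le\mu<\mu_m$, no planner with look-ahead $m$ has a finite ratio.
\end{enumerate}
\end{theorem}

\begin{table}
\centering
\begin{tabular}{@{}ccc@{}}
\toprule
Consecutive points & $m$ & Critical margin $\mu_m$\\
\midrule
3 & 1 & $3-2\sqrt2\approx17.16\%$\\
4 & 2 & $1.41\%$ to $1.71\%$\\
5 & 3 & $0.116\%$ to $0.142\%$\\
6 & 4 & $0.0096\%$ to $0.0117\%$\\
\bottomrule
\end{tabular}
\caption{Reduction in turning radius needed for a bounded ratio.}
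\label{tab}
\end{table}

\begin{theorem}[Near-optimal planning]\label{thm:near}\leavevmode
\begin{enumerate}
\item Let $0<\mu\le1/2$, let $r\ge1$ be an integer, and let $m\ge152\,r/\sqrt\mu$. Some planner with look-ahead $m$ has ratio $1+30/r$. Its heading $\theta_i$ depends only on $i$ and the points $\x_j$ with $|j-i|\le m$.
\item Let $0<\mu\le1/4$ and $m\ge1$. The ratio of every planner with look-ahead $m$ is at least
\[
(1-\mu)\Big(1+\frac1{12m\sqrt\mu+19}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
For $0<\mu\le\varepsilon\le1/100$, the least look-ahead that allows ratio $1+\varepsilon$ is $\Theta(1/(\varepsilon\sqrt\mu))$, with absolute constants.
\end{corollary}
\begin{proof}
For sufficiency take $r=\lceil30/\varepsilon\rceil$. For necessity, $(1+\varepsilon)/(1-\mu)\le1+3\varepsilon$, so part (ii) gives $12m\sqrt\mu\ge1/(3\varepsilon)-19\ge1/(7\varepsilon)$.
\end{proof}

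\section{Merging and the Critical Margin}\label{sec:margin}
In this section we prove Theorem~\ref{thm:margin}. A pin just beyond the horizon can demand any heading that the optimal path could have there. The planner must keep all such headings reachable. We show that it is enough to consider them two at a time.

\begin{definition}[Merging]
The pair $(m,\kappa)$ \emph{merges} if, for every linear instance with $m$ edges and any two $1$-feasible sequences $a$ and $b$, there are $\kappa$-feasible sequences $a'$ and $b'$ with
\[
a'_0=b'_0,\qquad a'_m=a_m,\qquad b'_m=b_m .
\]
Let $\mu_m$ be the infimum of the $\mu\in[0,1)$ for which $(m,1/(1-\mu))$ merges.
\end{definition}

Merging is preserved when $\kappa$ increases. We first prove parts (i) and (ii) of the theorem for this $\mu_m$, and then estimate it.

\subsection{Merging Decides Competitiveness}
\begin{proof}[Proof of Theorem~\ref{thm:margin}(i)]
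Put $\kappa=\lambda/(1+\delta^2)$. Since $(1+\delta^2)(1-\mu)<1-\mu_m$, the pair $(m,\kappa)$ merges and $\kappa>1$.

Split the edges greedily into \emph{runs}. A run is extended as long as its edges have length at most $\delta$ and some $1$-path through its points has only direct legs. The first edge that cannot be added is a \emph{break}, and the next run starts at its far end. A run may be a single point.

On a run together with its break, the optimal path has a loop or an edge longer than $\delta$. Hence there are at most $L^*/\delta$ breaks. If the planner uses only direct legs inside runs, Lemma~\ref{lem:len} gives
\[
L\le\frac\pi3L^*+\frac{7\pi}{3}\cdot\frac{L^*}{\delta}\le\Big(2+\frac8\delta\Big)L^*.
\]

It remains to fly a run directly. Number its points from $0$, and let $d_i$ be its edge lengths. Form the linear instance with $h_i=(1+\delta^2)d_i$ and with the edge directions lifted to $\mathbb R$ so that consecutive ones differ by less than $\pi$. By Lemma~\ref{lem:lens}, this instance has a $1$-feasible sequence, and every $\kappa$-feasible sequence yields direct $\lambda$-legs.

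Let $T_j$ be the set of final entries of $1$-feasible sequences on the points $0,\dots,j$. While point $i+m$ belongs to the run, we maintain this invariant: \emph{every $t\in T_{i+m}$ can be reached from $\theta_i$ by a $\kappa$-feasible sequence.}

For $t\in T_{i+m}$, let $I_t$ be the set of headings at point $i$ from which $t$ can be so reached. It is a nonempty compact interval. Any two of these intervals meet, because $(m,\kappa)$ merges. If $i\ge1$, let $J$ be the interval of $\kappa$-feasible successors of $\theta_{i-1}$. Each $t\in T_{i+m}$ has a predecessor in $T_{i-1+m}$, and that predecessor is reachable from $\theta_{i-1}$. Thus $J$ meets every $I_t$. Pairwise intersecting compact intervals have a common point, which we take as $\theta_i$. Only points up to $i+m$ were used.

At the first $i$ for which point $i+m$ is not in the run, the planner knows the rest of the run, and follows any $\kappa$-feasible completion. One exists by the invariant for $i-1$, or by the definition of a run if $i=0$.
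\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}(ii)]
Choose $\lambda'>\lambda$ such that $(m,\lambda')$ does not merge, with a witnessing instance and sequences $a,b$. By compactness there is an $\epsilon>0$ such that no two $\lambda'$-feasible sequences with a common start end within $\epsilon$ of $a_m$ and of $b_m$, respectively.

A \emph{round} is the linear instance consisting of
\begin{enumerate}
\item an edge of direction $0$, long enough that the heading pairs $(0,a_0)$ and $(0,b_0)$ are $1$-feasible on it;
\item the $m$ witnessing edges; and
\item a pin of length $2\epsilon/\lambda'$, whose direction is $a_m$ or $b_m$ according to a fair coin.
\end{enumerate}
Concatenate $M$ independent rounds, realized at a small scale $\zeta$. Rotate each so that its first edge has the direction of the preceding pin. By Corollary~\ref{cor:real}, some $1$-path through the whole sequence has only direct legs. So $L^*\le1$ when $\zeta$ is small.

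The planner fixes its heading at the start of the witnessing edges before it sees the pin. By Corollary~\ref{cor:real} and the choice of $\epsilon$, this heading has a direct continuation through the pin for at most one outcome of the coin. Thus each round contains a loop with probability at least $1/2$. The expected length is at least $M\pi/(2\lambda)$, and $M$ is arbitrary.
\end{proof}

\subsection{Bounds on the Critical Margin}
On an edge of direction $\varphi$, write the final heading as $\varphi+t$ and the initial heading as $\varphi-u$. By~\eqref{eq:quad}, the constraint $N\le H$ reads $2H|t-u|+(t+u)^2\le H^2$. It is solvable exactly when $|t|\le H/2$. In that case $u=t$ is a solution, and the solutions are
\begin{equation}\label{eq:interval}
\Psi(t,H)\le u\le-\Psi(-t,H),
\end{equation}
where $\Psi(t,H)=H-t-\sqrt{2H(H-2t)}$. The function $\Psi$ is jointly convex, because a geometric mean is concave. With $\alpha=\sqrt{1/2-t/H}\in(0,1]$,
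\begin{equation}\label{eq:psi}
\begin{gathered}
\Psi=H\big((1-\alpha)^2-\tfrac12\big),\qquad \partial_t\Psi=\frac{1-\alpha}{\alpha},\\
-\partial_H\Psi=k(\alpha):=\frac{(1-\alpha)^2+\alpha^2}{2\alpha}.
\end{gathered}
\end{equation}

\begin{proposition}[Lower bound]\label{prop:lower}
If $(m,\lambda)$ merges, then $\mu\rho^{m-1}\ge3-2\sqrt2$. For $m=1$ the converse holds.
\end{proposition}
\begin{proof}
Take all $\varphi_i=0$. Set $t_m=1$, and for $i=m,\dots,2$ set
\[
h_i=\frac{t_i}{1/2-\alpha_*^2},\qquad t_{i-1}=\Psi(t_i,h_i)>0 .
\]
Finally set $h_1=2t_1$ and $t_0=t_1$. By~\eqref{eq:interval}, the sequences $a_i=(-1)^{m-i}t_i$ and $b=-a$ are $1$-feasible. By~\eqref{eq:rho} and~\eqref{eq:psi}, $t_i\,\partial_t\Psi(t_i,h_i)=\rho\,t_{i-1}$ for $i\ge2$.

Let $a',b'$ be given by merging. The sequence $(a'-b')/(2\lambda)$ is $1$-feasible. Write its entries as $z_ia_i$, so that $z_0=0$ and $z_m=1-\mu$. For $i\ge2$, convexity gives
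\[
z_{i-1}t_{i-1}\ge\Psi(z_it_i,h_i)\ge t_{i-1}\big(1-\rho(1-z_i)\big).
\]
Hence $1-z_1\le\mu\rho^{m-1}$. On the first edge, $N(t/2,t/2)=(1+\sqrt2)|t|$ gives $(1+\sqrt2)z_1\le2$. Thus $1-z_1\ge3-2\sqrt2$.

For $m=1$, every $1$-feasible final heading is within $h_1/2$ of $\varphi_1$. It can therefore be reached from $\theta_0=\varphi_1$ once $\lambda\ge(1+\sqrt2)/2$, that is, once $\mu\ge3-2\sqrt2$.
\end{proof}

The upper bound must also cover instances with no symmetry. The next lemma, proved in the Appendix, shows that asymmetry does not lower the rate.

\begin{lemma}[One-step inequalities]\label{lem:ineq}
Let $\alpha,\beta\in(0,1)$, put $g=1-\alpha^2-\beta^2$, and suppose that $g'=(1-\alpha)^2+(1-\beta)^2-1>0$. Then
\begin{gather*}
X:=\frac{g}{g'}\sqrt{\frac{(1-\alpha)(1-\beta)}{\alpha\beta}}\ge\rho,\\
Y:=\frac{2\sqrt{k(\alpha)k(\beta)}}{g'}\ge\rho-1,\qquad
\frac{2\alpha\beta}{g}<\frac{\sqrt2-1}{2}.
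\end{gather*}
\end{lemma}

\begin{proposition}[Upper bound]\label{prop:upper}
If $\mu>0$ and $(m,\lambda)$ does not merge, then $\mu\rho^{m-1}<(\sqrt2-1)/2$.
\end{proposition}
\begin{proof}
Let $a,b$ be witnesses. Let $A_i\ni a_i$ and $B_i\ni b_i$ be the compact intervals of headings at point $i$ from which $a_m$ and $b_m$, respectively, can be reached $\lambda$-feasibly. Then $A_0\cap B_0=\emptyset$.

In fact $A_i\cap B_i=\emptyset$ for all $i$. Otherwise the two intervals share a point between $a_i$ and $b_i$. That point is the $i$th entry of a convex combination of $a$ and $b$, whose initial entry then lies in $A_0\cap B_0$.

Let $G_i>0$ be the distance between $A_i$ and $B_i$. Let $E_i$ be the distance from $a_i$ to the end of $A_i$ that faces $B_i$, and define $F_i$ likewise from $b_i$. Put
\[
y_i=\mu+\frac{2\sqrt{E_iF_i}}{G_i},\qquad\text{so that } y_m=\mu .
\]
We show that $y_{i-1}\ge\rho\,y_i$ and $y_i<(\sqrt2-1)/2$ for $1\le i\le m$. The proposition then follows from $y_1\ge\mu\rho^{m-1}$.

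Use the coordinates $t,u$ on edge $i$, and put $h=h_i$ and $H=\lambda h$. Then $H-h=\mu H$. Let $t_a,t_b$ be the coordinates of $a_i,b_i$, and let $t_A,t_B$ be those of the facing ends of $A_i,B_i$. After exchanging $a$ and $b$ if necessary,
\[
-h/2\le t_b\le t_B<t_A\le t_a\le h/2 .
\]
Put $\alpha=\sqrt{1/2-t_A/H}$ and $\beta=\sqrt{1/2+t_B/H}$, both in $(0,1)$. In the notation of Lemma~\ref{lem:ineq}, $G_i=Hg$.

In the coordinate $u$, the interval $A_{i-1}$ contains $t_A$ and has lower end $\Psi(t_A,H)$. The interval $B_{i-1}$ contains $t_B$ and has upper end $-\Psi(-t_B,H)$. As they are disjoint, these are the facing ends, and $G_{i-1}=Hg'>0$.

Since $a$ is $1$-feasible, the $u$-coordinate of $a_{i-1}$ is at least $\Psi(t_a,h)$. Joint convexity of $\Psi$ gives
\[
E_{i-1}\ge\Psi(t_a,h)-\Psi(t_A,H)\ge\frac{1-\alpha}{\alpha}E_i+k(\alpha)\mu H .
\]
The same holds for $F$, with $\beta$ in place of $\alpha$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:ineq},
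\[
y_{i-1}-\mu\ge X(y_i-\mu)+Y\mu\ge\rho\,y_i-\mu .
\]

Finally, $H\alpha^2=H/2-t_A\ge E_i+\mu H/2$, and likewise $H\beta^2\ge F_i+\mu H/2$. So $H\alpha\beta\ge\sqrt{E_iF_i}+\mu H/2$. As $g\le1$, we obtain $y_i\le2\alpha\beta/g<(\sqrt2-1)/2$.
\end{proof}

Propositions~\ref{prop:lower} and~\ref{prop:upper} give~\eqref{eq:mum} and the value of $\mu_1$. This completes the proof of Theorem~\ref{thm:margin}.

\section{Near-Optimal Look-Ahead Algorithm}\label{sec:near}
In this section we prove Theorem~\ref{thm:near}. Assume $0<\mu\le1/2$, and put $q=\lceil36/\sqrt\mu\,\rceil$. We first show that the margin allows the vehicle to pass from one direct path to another within $q$ edges. We then use this to fix occasional headings from local information alone.

\subsection{Switching Between Paths}
\begin{lemma}[Switching]\label{lem:switch}
Consider two $1$-paths with direct legs along the same $q$ edges, each edge of length at most $1/2$. Some $\lambda$-path with direct legs along these edges starts with the initial heading of the first and ends with the final heading of the second.
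\end{lemma}
\begin{proof}
Let $\theta_j$ and $\theta'_j$ be the two heading sequences. By Lemma~\ref{lem:lens}(i) we may lift them so that $|\theta_j-\theta'_j|\le\pi/3$. Put $x=\pi/(2q)$ and $w_j=\sin^2(jx)$, and use the headings $(1-w_j)\theta_j+w_j\theta'_j$.

Fix an edge of length $d$, with weights $w\le w'$ at its ends. Let $z,z'\in K(d)$ be the heading pairs $(\sigma,\tau)$ of the two paths, and let $\Delta=|z-z'|\le2d$. The new pair lies in $[-\pi/3,\pi/3]^2$, and it is within distance $(w'-w)\Delta$ of $\bar z=(1-w)z+wz'$. We find two radii about $\bar z$ that are safe.

First, by Lemma~\ref{lem:lens}(iii), $\bar z\in K(d)$. The map $(\sigma,\tau)\mapsto(\sin\sigma\cos\tau,\sin\tau)$ is $1$-Lipschitz, so $\widetilde N$ is $4$-Lipschitz. Since $\lambda\ge1+\mu$, every point of the square within
\[
r_1=\mu d/4
\]
of $\bar z$ lies in $K(\lambda d)$.

Second, if a disc with center $o$ and radius $4d$ contains $z$ and $z'$, then $|\bar z-o|^2\le(4d)^2-w(1-w)\Delta^2$. By Lemma~\ref{lem:lens}(iii), every point within
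\[
r_2=w(1-w)\Delta^2/(8d)
\]
of $\bar z$ lies in $K(d)\subseteq K(\lambda d)$.

The identity $\sin^2(v+x)-\sin^2v=\sin x\,\sin(2v+x)$ gives
\[
w'-w\le\max\{4x\sqrt{w(1-w)},\ 2x^2\}.
\]
Our choice of $q$ ensures $4x\le\sqrt{\mu/32}$. Therefore
\[
(w'-w)\Delta\le\max\{\sqrt{r_1r_2},\,r_1\}\le\max\{r_1,r_2\}.
\]
The new pair lies in $K(\lambda d)$, and $\lambda d\le1$, so a direct $\lambda$-leg exists.
\end{proof}

\subsection{Anchor Method}
A \emph{window} $W$ is a sequence of $2(q+1)$ consecutive edges. Let $\gamma_W$ be a shortest $1$-path through its points, with \emph{free} end headings. The \emph{anchor} of $W$ is the configuration of $\gamma_W$ at the middle point. The \emph{weight} of $W$ is $\omega(W)=\min\{1/2,L^*(W)\}$.

\begin{lemma}[Cost of an anchor]\label{lem:anchor}
Let $\Gamma$ be any $1$-path through the points of $W$. Some $\lambda$-path through these points has the same end headings, passes through the anchor, and is longer than $\Gamma$ by at most $30\,\omega(W)$.
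\end{lemma}
\begin{proof}
Write $\omega=\omega(W)$. By Lemma~\ref{lem:len}(i) with $d=0$, the vehicle can leave a point and return to it with any desired heading. We call this a \emph{reset}. If $\omega=1/2$, insert two resets at the middle point, to the anchor and back. They cost at most $14\pi/3<30\omega$.

Suppose $\omega<1/2$. Then $\gamma_W$ has only direct legs, and the edge lengths sum to at most $\omega$. We modify the first half of $\Gamma$ so that it ends at the anchor. The second half is handled by reversing time. There are three cases.

Case (i): The last $q$ legs of the half are direct. Apply Lemma~\ref{lem:switch} to them. The new legs have total length at most $2\omega$.

Case (ii): The half has exactly one loop, and it is not the first leg. The leg before it is direct. By Lemma~\ref{lem:lens}(i), the headings of $\Gamma$ and $\gamma_W$ at the start of the loop differ by at most $2\omega$. Reset there, at cost at most $2\pi+4\omega$, and then follow $\gamma_W$. The discarded loop has length at least $2\pi-2\omega$, so the increase is at most $7\omega$.

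Case (iii): The half has two or more loops. Its length is then at least $4\pi-2$. Resetting at the first point and following $\gamma_W$ costs at most $7\pi/3+1/2$, which is smaller.

The total increase over the two halves is at most $14\omega$.
\end{proof}

The planner is as follows, with ties broken by a fixed rule.
\begin{enumerate}
\item Divide the edges into consecutive \emph{blocks} of $r$ windows each. The last block may be incomplete.
\item In each complete block, select a window of least weight and fix its anchor.
\item Between consecutive anchors, use the headings of a shortest $\lambda$-path through the intermediate points. Do the same for the initial and final pieces, with the headings at $\x_0$ and $\x_n$ free.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:near}(i)]
A heading depends only on its own block and one neighboring block. Together these have at most $4(q+1)r\le152\,r/\sqrt\mu\le m$ edges.

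The windows share no edges, so their weights sum to at most $L^*(P)$. The selected weights thus sum to at most $L^*(P)/r$. Apply Lemma~\ref{lem:anchor} to the optimal path in each selected window. The result is a $\lambda$-path through $P$ and all the anchors, of length at most $(1+30/r)L^*(P)$. The planner's path is a shortest such path.
\end{proof}

\subsection{Matching Lower Bound}
We now assume $0<\mu\le1/4$. The construction uses a long sequence of edges that forces one loop, and in which the loop may be placed at either end.

\begin{lemma}[Cell]\label{lem:cell}
There are a $\lambda'>\lambda$ and a linear instance with at least $\max\{3,1/(2\sqrt\mu)\}$ edges that has no $\lambda'$-feasible sequence, but has a $1$-feasible sequence once its first or its last edge is deleted.
\end{lemma}
\begin{proof}
Let $\nu=\lfloor1/(2\sqrt\mu)\rfloor\ge1$ and $c=1/(8\nu)$. Take $\nu$ edges with $h_j=1$ and $\varphi_j=(-1)^j/4$, and write $\theta_j=(-1)^j\xi_j$ for $0\le j\le\nu$. On edge $j$,
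\[
4|\sigma|=|1-2(\xi_j-\xi_{j-1})|,\qquad 2|\tau|=|\xi_j+\xi_{j-1}| .
\]
Add a pin of length $\epsilon$ at each end, with directions corresponding to $\xi_0=c$ and $\xi_\nu=-c$.

The sequences $\xi_j=c(1+j/\nu)$ and $\xi_j=-c(2-j/\nu)$ have increments $8c^2$ and satisfy $|\xi_j|\le2c$. By~\eqref{eq:quad}, they are $1$-feasible. The first matches the first pin, and the second matches the last pin.

A $\lambda'$-feasible sequence has $4|\sigma|\le\lambda'$, so $\xi_j-\xi_{j-1}\ge-(\lambda'-1)/2$. With both pins present, this forces
\[
\frac1{4\nu}-\lambda'\epsilon\le\xi_0-\xi_\nu\le\frac{\nu(\lambda'-1)}2 .
\]
But $\lambda-1\le4\mu/3$ gives $\nu(\lambda-1)/2\le1/(6\nu)$. So the display fails when $\epsilon$ and $\lambda'-\lambda$ are small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}(ii)]
Let $\ell=\lceil2m\sqrt\mu\,\rceil$. A \emph{round} consists of the pieces
\[
e_1,\ e_2,\ e_3,\ Z_1,\dots,Z_\ell,\ e_4,\ (e_5).
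\]
Each $e_j$ is one edge of length $\zeta$, and each $Z_j$ is a cell realized at scale $\zeta$. The edge $e_5$ is present with probability $1/2$. Successive pieces are rotated to the base directions $0$ and $\sqrt\zeta$ alternately, except that $e_3$ has direction $\pi$. Concatenate $M$ independent rounds, rotating each so that its first edge has the direction of the preceding edge. Below, $o(1)$ refers to $\zeta\to0$, and $\Lambda=2\pi(\ell+2)$.

\emph{The optimum.} If $e_5$ is absent, place loops on $e_2$, $e_3$ and the last edge of every cell. By Lemma~\ref{lem:cell} all other legs can be direct, and all headings can be $o(1)$. By Lemma~\ref{lem:len}, the cost is at most $\Lambda+o(1)$.

If $e_5$ is present, place loops on $e_2$, $e_4$ and the first edge of every cell. Only the two loops next to $e_3$ change the heading by more than $o(1)$. The cost is at most $\Lambda+2\pi/3+o(1)$.

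In both cases the first and last edges are flown straight, so the rounds fit together. Thus $\mathbb E L^*\le M(\Lambda+\pi/3+o(1))$.

\emph{The planner.} Call a set of edges a \emph{conflict} if every $\lambda$-path has a loop on one of them. For small $\zeta$, each cell is a conflict by Corollary~\ref{cor:real}. The two edges at any junction of pieces within a round also form a conflict. Indeed, their directions differ by at least $\sqrt\zeta-O(\zeta)$, whereas Lemma~\ref{lem:lens}(i) allows only $O(\zeta)$ between direct legs.

The junctions $e_1e_2$, $e_3Z_1$, $Z_1Z_2,\dots,Z_\ell e_4$ are $\ell+2$ disjoint conflicts. So a round always costs at least $\Lambda/\lambda-o(1)$. The cells have at least $m$ edges in total. Hence the planner fixes both headings of $e_3$ before it can learn whether $e_5$ is present.

Case (i): The leg on $e_3$ is direct. Then $e_2$ and the first edge of $Z_1$ carry loops. If the round has exactly $\ell+2$ loops, the legs on $e_1$ and on the second edge of $Z_1$ are direct. The two loops next to $e_3$ then reverse the heading, up to $o(1)$. By Lemma~\ref{lem:len}(i) and lower semicontinuity, each has length at least $7\pi/(3\lambda)-o(1)$. The round therefore costs at least $(\Lambda+2\pi/3)/\lambda-o(1)$. This bound also holds if it has more than $\ell+2$ loops.

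Case (ii): The leg on $e_3$ is a loop. If $e_5$ is present, each of the $\ell+3$ disjoint sets $\{e_1,e_2\}$, $\{e_3\}$, $Z_1,\dots,Z_\ell$, $\{e_4,e_5\}$ contains a loop. The expected cost is at least $(\Lambda+\pi)/\lambda-o(1)$.

Letting $\zeta\to0$ and then $M\to\infty$, the ratio is at least
\[
\frac{\Lambda+2\pi/3}{\lambda(\Lambda+\pi/3)}=(1-\mu)\Big(1+\frac1{6\ell+13}\Big).
\]
The result follows from $\ell\le2m\sqrt\mu+1$.
\end{proof}

\section{Limits of Locally Optimizing Headings}\label{sec:local}
Anchors are computed with free end headings. The heading update of~\cite{sadeghi} instead keeps the neighboring headings fixed. We show that such updates can stall, however many headings are changed at once. The statement concerns heading updates only, and not the re-insertion step of~\cite{sadeghi}. The points are collinear, so by scaling no margin helps.

\begin{proposition}[Poor local optima]
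For all integers $k,M\ge1$, there are $(k+1)(M+1)$ points, in order along a segment of length at most $1$, and headings with the following property. Their Dubins path of turning radius $1$ has length at least $6M$, and every change confined to $k$ consecutive headings makes it longer.
\end{proposition}
\begin{proof}
Take $M+1$ groups of $k+1$ points with a small spacing $d$. Join consecutive groups by a \emph{link}, which is an edge of length $d/2$. Within each group, let the headings alternate between $\pm\arcsin(d/2)$. By Lemma~\ref{lem:lens}, the legs inside groups are direct and each link carries a loop. By Lemma~\ref{lem:len}, the length tends to $2\pi M$ as $d\to0$.

Now change some of $k$ consecutive headings. Every group keeps at least one original heading. By Lemma~\ref{lem:lens}(i), a direct leg inside a group that has the original heading at one end also has it at the other. So every group with a changed heading contains a loop.

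A link keeps its loop unless both of its headings change. This happens to at most one link, and then two groups acquire loops. In every case there are at least $M+1$ loops, so the length is at least $2\pi(M+1)-o(1)$.
\end{proof}

\section{Conclusion and Future Work}
We have determined what a few consecutive points can guarantee for a Dubins vehicle on an arbitrary ordered sequence. Three points give a bounded ratio when the margin in turning radius exceeds $3-2\sqrt2$, and do not when it is smaller. The critical margin decays at the exact rate $\rho$ per point. For $\mu\le\varepsilon\le1/100$, ratio $1+\varepsilon$ takes $\Theta(1/(\varepsilon\sqrt\mu))$ points.

The exact value of $\mu_m$ for $m\ge2$ and the behavior at $\mu=\mu_m$ remain open, and we have not optimized the constants in Theorem~\ref{thm:near}. Section~\ref{sec:margin} relies on the heading being a single number, so paths in three dimensions need a different argument.

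\appendices
\section{Proof of Results}

\begin{proof}[Proof of Lemma~\ref{lem:len}]
(i) Both statements involving $7\pi/3$ are due to Kim and Cheong~\cite[Sec.~2 and Thm.~1]{kim}. For the other bound, assume by symmetry that the heading increases by $\phi$. The $LSL$ path turns through $\phi$ or $2\pi+\phi$ in total. Its straight segment is as long as the distance between the two left turning centers, which is at most $d+\phi$.

(ii) Let the leg have length $L\le2\pi/\kappa$. Projecting it onto its tangent at the midpoint gives the classical estimate
\begin{equation}\label{eq:chord}
d\ge\int_{-L/2}^{L/2}\cos(\kappa s)\,ds=\frac2\kappa\sin\frac{\kappa L}2 .
\end{equation}
The claim follows from $\arcsin v\le\pi v/3$ on $[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lens}]
Scale so that $\kappa=1$ and $d=D$.

\emph{Necessity.} Consider a $1$-path of length $L\le\pi/3$, which includes every direct leg. Its headings fill an interval of length at most $\pi/3$ that contains the direction of its chord. Hence $|\sigma|,|\tau|\le\pi/3$.

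Let $T$ be the unit tangent and $v\in[-1,1]$ the curvature. Let $c_+$ and $c_-$ be the centers of the left and right unit turning circles. Then $c_\pm'=(1\mp v)T$, and $c_+-c_-$ is orthogonal to $T$. Therefore
\[
\frac{d}{ds}\frac{|c_-(s)-c_+(0)|^2}{2}=(1+v)\,T(s)\cdot\big(c_+(s)-c_+(0)\big)\ge0,
\]
since any two tangents make an acute angle. So $|c_-(L)-c_+(0)|\ge2$, and by symmetry $|c_+(L)-c_-(0)|\ge2$. The squares of these two distances are
\[
d^2\pm4d\sin\sigma\cos\tau+4\cos^2\tau
\]
(see also~\cite[Sec.~2]{kim}). By~\eqref{eq:quad}, $\widetilde N(\sigma,\tau)\le d$, with equality if one of the distances is $2$.

\emph{Sufficiency.} Let $(\sigma,\tau)\in K(d)$ and $d'=\widetilde N(\sigma,\tau)$. If $d'=0$, fly straight. Otherwise, note that $2|\sin\tau|\le d'\le1$. Consider the paths made of a left and a right unit arc, with net turning $2\tau$ and length $L\in[2|\tau|,\pi/3]$. One center distance equals $2$, so the chord length $d_L$ and the angle $\sigma_L$ satisfy $\widetilde N(\sigma_L,\tau)=d_L$.

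By~\eqref{eq:chord}, $d_L$ varies continuously from $2|\sin\tau|$ to at least $1$. Choose $L$ with $d_L=d'$. Then $|\sigma_L|=|\sigma|$, and exchanging the two arcs reverses the sign of $\sigma_L$. Dilating by $d/d'\ge1$ gives a $1$-leg with the required headings and length at most $\pi d/3$.

\emph{Shape of $K(D)$.} Put $\tau_0=\arcsin(D/2)\le\pi/6$. Then $K(D)=\{|\tau|\le\tau_0,\ |\sigma|\le F(\tau)\}$, where $F=\arcsin f$ and
\[
f(\tau)=\frac{4\cos\tau-(4-D^2)\sec\tau}{4D}.
\]
Since $\sec''\ge1$, we have $f''\le-3/(2D)$. Also $f(0)=D/4$, $f(\pm\tau_0)=0$ and $f'(\pm\tau_0)=\mp1$. Hence $0\le f\le1/4$ and $|f'|\le1$, and
\[
F''=\frac{f''}{(1-f^2)^{1/2}}+\frac{f\,f'^2}{(1-f^2)^{3/2}}\le-\frac{3}{2D}+\frac12\le-\frac1D .
\]
As $F'(\pm\tau_0)=\mp1$, strict concavity gives $F(\tau)<\tau_0-|\tau|$ for $|\tau|<\tau_0$. This proves (i).

The norm $N$ is monotone in the absolute value of each argument, which gives the first inclusion in (ii). On $K(D)$, part (i) gives $|\sigma|+|\tau|\le D$. So $|\sin\sigma\cos\tau|\ge(1-D^2/2)|\sigma|$ and $|\sin\tau|\ge(1-D^2/2)|\tau|$. The second inclusion follows from $(1-D^2/2)(1+D^2)\ge1$.

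Part (iii) is a case of Blaschke's rolling theorem~\cite[Sec.~3.2]{schneider}. Since $|F'|\le1$, both boundary arcs have curvature at least $1/(2^{3/2}D)>1/(4D)$. The support function $S$ of the convex set $K(D)$ thus satisfies $0\le S+S''\le4D$. Hence $4D-S$ is the support function of a compact convex set $K'$, and $K(D)+K'$ is a disc $B$ of radius $4D$. It follows that $K(D)=\bigcap_{y\in K'}(B-y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
Put $s=\alpha+\beta$ and $p=\alpha\beta$. Then $g=1-s^2+2p$ and $g'=(1-s)^2-2p$. From $g'>0$ we get $(1-\alpha)+(1-\beta)>1$, so $s<1$. Hence
\[
2\sqrt p\le s<1-\sqrt{2p}.
\]
This gives $g>2\sqrt{2p}$ and $\sqrt p<1/(2+\sqrt2)$. Thus $2p/g<\sqrt{p/2}<(\sqrt2-1)/2$, which is the third inequality.

For the other two, expansion gives
\[
X^2=\frac{(1-s+p)\,g^2}{p\,g'^2},\qquad Y^2=\frac{(1-s)^2+(s-2p)^2}{p\,g'^2}.
\]
Fix $p$, and let $s$ vary in the range above. Both $(1-s)/g'$ and $(s-2p)/g'$ are positive and increasing in $s$, so $Y$ is increasing. Also,
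\[
\partial_s\log X^2=-\frac1{1-s+p}-\frac{4s}{g}+\frac{4(1-s)}{g'}\ge\frac{-1-2+4}{1-s}>0 .
\]
So $X$ and $Y$ are smallest at $s=2\sqrt p$, that is, at $\alpha=\beta<1-1/\sqrt2$. There $X$ is the expression minimized in~\eqref{eq:rho}, and $Y=X-1$.
\end{proof}

\end{document}
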